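# The oracle complexity of sparse semidefinite programs over a ball or a box

Claude

*Autonomous unpublished manuscript*

**Abstract** We study semidefinite programs over a Euclidean ball or a box, with a known strictly feasible point. The constraint map has bounded Euclidean-to-spectral norm and is accessed by evaluating it and its adjoint. For every sparsity pattern, and more generally for every subspace of matrices, we determine up to logarithmic factors the worst-case number of evaluations needed to reach normalized accuracy $\delta$. For well-structured $n\times n$ patterns with blocks of size at most $\omega$, the order $1/\delta$ obtained by Lu, Nemirovski and Monteiro can be replaced with $O(\omega^{1/3}\delta^{-2/3}\ln^2 n)$. For $\delta\le1/\omega$ this is optimal, up to logarithmic factors, on sufficiently large staircase problems. The lower bounds hold for randomized methods, and one deterministic method attains all the upper bounds. Only evaluations are counted, not arithmetic operations.

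**Keywords** Semidefinite programming · Sparsity pattern · Oracle complexity · Saddle point problem

**Mathematics Subject Classification** 90C22 · 90C25 · 90C60 · 52A23

## 1 Introduction

Let $X\subset\mathbf R^N$ be a Euclidean ball or a box, and let $A[x]$ be a sparse symmetric $n\times n$ matrix depending affinely on $x$. We are interested in the program

$$\mathrm{Opt}=\max_x\{c^Tx:\ x\in X,\ A[x]\succeq0\}.\tag{1}$$

Lu, Nemirovski and Monteiro [9] split a well-structured sparse constraint into small blocks and applied the Mirror-Prox algorithm [11] to the result. Their Theorem 3 gives a number of steps proportional to $1/\delta$, where $\delta$ is the normalized accuracy defined in Sect. 2. Each step evaluates the constraint map and its adjoint a bounded number of times. Sparsity serves there to make a step cheap. We ask how far it can reduce the number of evaluations.

Two extreme cases are understood. For bilinear saddle point problems on two Euclidean balls, the order $1/\delta$ cannot be improved in high dimension [10,12]; see [3,4] for related randomized lower bounds. When one ball is replaced with a simplex, which corresponds to diagonal $A[x]$, the order is $\delta^{-2/3}$ up to logarithms. Here the upper bound is due to Karmarkar, O'Carroll and Sidford [7] and the deterministic lower bound to Kornowski and Shamir [8]. Wu and Fang [13] obtained randomized lower bounds for these games. Both extremes occur among very sparse instances of (1), and these results do not give the dependence on the pattern.

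Our aim is to determine this dependence for every pattern, under the norm bound and strict feasibility assumptions of Sect. 2. Suppose that strict feasibility is measured by the least eigenvalue, and that the rows of the pattern contain $d_1\ge\dots\ge d_n$ cells. We show that the optimal worst-case number of evaluations is, up to logarithmic factors,

$$\min\Big\{N,\ \max_{1\le r\le n}\min\Big[d_1+\dots+d_r,\ \frac1{\delta\sqrt r}\Big]\Big\}.\tag{2}$$

In [9], strict feasibility is measured against a diagonal matrix that counts overlaps of blocks. A weighted version of (2) covers this case. It shows that, for balls and boxes, the exponent $1$ of $1/\delta$ in [9, Theorem 3] can be lowered to $2/3$, and no further, at the price of the cube root of the block size and logarithmic factors.

These are statements about information. Our method solves auxiliary convex problems exactly, and we do not claim that it saves arithmetic work.

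Section 2 describes the model. In Sect. 3 we prove a lower bound in terms of nearly Euclidean subspaces of matrices and construct a method that matches it. In Sect. 4 we apply the two bounds to arbitrary subspaces, to arbitrary patterns, and to the patterns of [9]. Section 5 states what is left open.

## 2 The model and the measures of a pattern

Throughout, $\|\cdot\|$ is the spectral norm, and $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$ are the Frobenius norm and inner product. The symbols $O(1),c_0,c_1,\dots$ denote positive absolute constants. We assume $0<\delta\le1$.

**Instances.** Fix a subspace $\mathbf E$ of the space $\mathbf S^n$ of symmetric matrices and a matrix $K\succeq I$. Put
$$\ell=\ln(en),\qquad \Lambda=\ln(en\|K\|).$$
Let $X$ be either

(a) the unit Euclidean ball of $\mathbf R^N$ or its nonnegative part, or

(b) the box $\{x:\|x\|_\infty\le N^{-1/2}\}$.

An *instance* is a program (1) with $A[x]=A_0+\mathcal Ax$, together with $\bar x\in X$ and $\nu,V>0$, such that:

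A.1. $\mathcal A$ maps $\mathbf R^N$ linearly into $\mathbf E$, and $\|\mathcal Ax\|\le\|x\|_2$;

A.2. $A[\bar x]\succeq\nu K$;

A.3. $\mathrm{Opt}-c^T\bar x\le V$.

A *$\delta$-solution* is a feasible point $x$ with $c^Tx\ge\mathrm{Opt}-\delta V/\nu$. The sets and the norm bound are those of cases (a) and (b) of [9, Theorem 3], after rescaling.

**Methods.** A method knows all the data except $\mathcal A$. In one *call* it chooses $x\in\mathbf R^N$ and $Y\in\mathbf S^n$ and receives $\mathcal Ax$ and $\mathcal A^*Y$. Its choices are measurable functions of the earlier answers and of a random seed.

Let $\mathrm{Compl}(\delta)$ be the least $T$ such that some method with at most $T$ calls returns a $\delta$-solution with probability at least $2/3$ on every instance.

**Euclidean sections.** A matrix inequality with one full row and column can express $\|z\|_2\le t$, and hence a least squares problem. This suggests measuring how well $\mathbf E$ imitates a Euclidean space. Let $b_k$ be the largest $b\ge0$ for which there is a linear map $\Phi:\mathbf R^k\to\mathbf E$ with

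$$\|\Phi z\|\le\|z\|_2,\qquad \|K^{-1/2}(\Phi z)K^{-1/2}\|\ge b\|z\|_2\qquad\forall z.\tag{3}$$

These are variants of Bernstein numbers. Taking $\Phi$ isometric for the Frobenius norm shows that

$$(\sqrt n\,\|K\|)^{-1}\le b_k\le1,\qquad 1\le k\le\dim\mathbf E.\tag{4}$$

Define
$$\Gamma(\delta)=\max\{k:\ 1\le k\le N,\ b_k\ge\delta k\},$$
with $\Gamma(\delta)=0$ if there is no such $k$.

**Patterns.** A *pattern* is a symmetric set $P\subset\{1,\dots,n\}^2$ containing the diagonal. Its elements are *cells*, and $\mathbf S^P$ is the space of symmetric matrices vanishing outside $P$. When $K=\mathrm{Diag}(\kappa_1,\dots,\kappa_n)$, put, for nonempty index sets $I,J$,

$$w(I,J)=\Big(\sum_{i\in I}\kappa_i\Big)\max_{j\in J}\kappa_j,\qquad
\Psi(\delta)=\max_{I,J}\ \min\Big[\,|P\cap(I\times J)|,\ \frac1{\delta\sqrt{w(I,J)}}\Big].\tag{5}$$

If all $\kappa_i=1$, then $\min\{N,\Psi(\delta)\}$ is the quantity (2).

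## 3 Lower and upper bounds

### 3.1 Hard instances

The spectral norm in (3) is two-sided, whereas (1) restricts only the least eigenvalue. We first pass from one to the other.

Let $\mathbb B$ be the unit ball of $\mathbf R^k$. We use three classical facts about a convex body $Q\subset\mathbf R^k$; see [1].

- *Rogers–Shephard inequality.* $\mathrm{vol}(Q-Q)\le4^k\,\mathrm{vol}\,Q$.
- *Blaschke–Santaló inequality.* If $Q$ has centroid $0$, then $\mathrm{vol}\,Q\cdot\mathrm{vol}\,Q^\circ\le(\mathrm{vol}\,\mathbb B)^2$.
- *Volume ratio theorem.* If $Q=-Q\supset\mathbb B$ and $\mathrm{vol}\,Q\le\alpha^k\,\mathrm{vol}\,\mathbb B$, then some central section of $Q$ of dimension $\lfloor k/2\rfloor$ lies in $C(\alpha)\mathbb B$, where $C(\alpha)$ depends only on $\alpha$.

**Lemma 1** *Let $b_k>0$ and $1\le m\le\lfloor k/2\rfloor-2$. There is a linear map $\Phi:\mathbf R^m\to\mathbf E$ such that, for all $z$,*

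$$\|\Phi z\|\le\|z\|_2,\qquad \mathrm{Tr}(\Phi z)=0,\qquad \lambda_{\min}\big(K^{-1/2}(\Phi z)K^{-1/2}\big)\le-c_0b_k\|z\|_2.\tag{6}$$

*Proof* Take $\Phi$ satisfying (3) with $b=b_k$. The sublinear function
$$f(z)=b_k^{-1}\max\big[0,-\lambda_{\min}(K^{-1/2}(\Phi z)K^{-1/2})\big]$$
is the support function of a compact convex set $Q\ni0$. By (3), $f(z)+f(-z)\ge\|z\|_2$, that is, $\mathbb B\subset Q-Q$. Hence $Q+\mathbb B\subset2(Q-Q)$ has volume at most $8^k\mathrm{vol}\,Q$.

The function $y\mapsto\mathrm{vol}(Q\cap(y+\mathbb B))$ is supported on $Q+\mathbb B$ and has integral $\mathrm{vol}\,Q\cdot\mathrm{vol}\,\mathbb B$. So some set $Q_1=Q\cap(y+\mathbb B)$ has volume at least $8^{-k}\mathrm{vol}\,\mathbb B$.

Let $y_0$ be the centroid of $Q_1$, and let $Q_2=(Q_1-y_0)^\circ$. Then $Q_2\supset\frac12\mathbb B$ and $\mathrm{vol}\,Q_2\le8^k\mathrm{vol}\,\mathbb B$. The symmetric body $Q_2-Q_2$ contains both $\mathbb B$ and $Q_2$, and its volume is at most $32^k\mathrm{vol}\,\mathbb B$.

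By the volume ratio theorem, the gauge of $Q_2$ is at least $c_0\|z\|_2$ on a subspace of dimension $\lfloor k/2\rfloor$. This gauge is the support function of $Q_1-y_0$, so $f(z)\ge y_0^Tz+c_0\|z\|_2$ on that subspace. Impose the two further conditions $y_0^Tz=0$ and $\mathrm{Tr}(\Phi z)=0$, and restrict $\Phi$. □

Next we need an almost singular matrix that looks like an ordinary Gaussian matrix to a method. Let $\mu_0$ be the standard Gaussian law on $\mathbf R^{m\times m}$. For $0<\alpha<1$, let $\mu_\alpha$ be the probability law with density proportional to $|\det G|^{-\alpha}$ with respect to $\mu_0$.

The proof below uses the fact that the unexplored block of a Gaussian matrix remains Gaussian, as do [3,13].

**Lemma 2** *Let $m\ge4$.*

(i) *The laws $\mu_\alpha$ are well defined, and $\mu_\alpha\{\sigma_{\min}(G)\ge\eta\}\to0$ as $\alpha\to1$, for every $\eta>0$.*

(ii) *Let an event $\mathcal E$ be determined by $k\le m/2$ products $G\xi$ or $G^T\xi$, each chosen as a function of the previous results. Then $\mu_\alpha(\mathcal E)\le3\sqrt{\mu_0(\mathcal E)}$.*

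*Proof* Work under $\mu_0$. We reveal $G$ in stages. At each stage the only unknown part is a block $G_j:U\to U'$, where $U,U'$ are known subspaces of dimension $j$, and this block is standard Gaussian given the revealed data. Initially $j=m$.

A requested product $G\xi$ is determined by the revealed data and by $G_ju$ for a suitable unit vector $u\in U$. Reveal $a=G_ju$ and then $G_j^Ta$. Replace $U$ with $U\cap u^\perp$ and $U'$ with $U'\cap a^\perp$.

By rotation invariance the new block $G_{j-1}$ is conditionally standard Gaussian. The length $\chi_j=\|a\|_2$ has the chi distribution with $j$ degrees of freedom, independently of the past. Block triangularity gives $|\det G_j|=\chi_j|\det G_{j-1}|$. Products with $G^T$ are treated symmetrically. After $k$ stages,

$$|\det G|=\chi_m\cdots\chi_{m-k+1}\,|\det G_{m-k}|,\tag{7}$$

and the last factor is independent of the revealed data.

(i) Taking $k=m$ gives $\mathbb E|\det G|^{-\alpha}=\prod_{j=1}^m\mathbb E\chi_j^{-\alpha}$. This is finite for $\alpha<1$, and it tends to infinity as $\alpha\to1$ because of the factor $j=1$. The probability in (i) is at most $\eta^{-m\alpha}/\mathbb E|\det G|^{-\alpha}$.

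(ii) By (7), $\mu_\alpha(\mathcal E)=\mathbb E[1_{\mathcal E}R]$, where
$$R=\prod_{j=m-k+1}^m\frac{\chi_j^{-\alpha}}{\mathbb E\chi_j^{-\alpha}}.$$
Jensen's inequality gives $\mathbb E\chi_j^{-2\alpha}\le(j-2)^{-\alpha}$ and $\mathbb E\chi_j^{-\alpha}\ge j^{-\alpha/2}$. Therefore
$$\mathbb ER^2\le\prod_{j=m-k+1}^m\frac j{j-2}=\frac{m(m-1)}{(m-k)(m-k-1)}\le6.$$
The Cauchy–Schwarz inequality completes the proof. □

We now insert $G$ into (1) by means of $\Phi$. Transferring hard instances between norms by linear maps is a familiar device; see, e.g., [6].

**Proposition 1** *For every $k$, in case (a),*
$$\mathrm{Compl}(\delta)\ge c_1\min\{N,\ k,\ b_k/\delta\}-1.$$
*In case (b) the same holds with $b_k/(\delta\sqrt\ell)$ in place of $b_k/\delta$.*

*Proof* We may assume $b_k>0$. Let $m$ exceed a sufficiently large absolute constant, with $2m\le N$ and $m\le\lfloor k/2\rfloor-2$. Put
$$\beta=10^{-4},\qquad
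\zeta=\begin{cases}1/(20\sqrt m)&\text{in case (a)},\\ 1/(20\sqrt{m\ln m})&\text{in case (b)},\end{cases}\qquad
\nu=\frac{c_0b_k\beta\zeta}{32\sqrt m}.$$
We show that more than $(m-2)/4$ calls are needed whenever $\delta<\nu/4$. Since $m\le n^2$, taking the largest such $m$ proves the proposition. If there is no such $m$, the bound is trivial for small $c_1$.

*The instances.* Choose $m$ disjoint groups of $2s$ coordinates, where $s=\lfloor N/(2m)\rfloor$. Let $u_i$ be supported on the $i$th group, with $s$ entries equal to $(2s)^{-1/2}$ and $s$ entries equal to $-(2s)^{-1/2}$. Write $\eta_i(x)=u_i^Tx$.

In case (a), put $a=1$. The image $\eta(X)$ contains the ball of radius $1/\sqrt2$, because twice the positive part of $\sum_i\eta_iu_i$ is a preimage of $\eta$ with norm $\sqrt2\|\eta\|_2$. In case (b), $\eta(X)=[-a,a]^m$, where $a=\sqrt{2s/N}\ge(2m)^{-1/2}$.

With $\Phi$ from Lemma 1 and $G\sim\mu_\alpha$, set
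$$c^Tx=\eta_1(x)/a,\qquad \xi(x)=\big(\zeta c^Tx,\ \eta_2(x),\dots,\eta_m(x)\big),$$
$$A[x]=\nu K+\frac{\Phi(G\xi(x))}{8\sqrt m},\qquad \bar x=0,\qquad V=1.$$
Since $\zeta\le a$, we have $\|\xi(x)\|_2\le\|x\|_2$. Also $c^Tx\le1$ on $X$. Thus A.1–A.3 hold whenever $\|G\|\le8\sqrt m$.

*Four likely events.* Suppose that a method with $T\le(m-2)/4$ calls succeeds with probability at least $2/3$ on every instance. Let $\hat x$ be its output. If A.1 fails, we stop the method after $T$ calls and use a default output if necessary.

1. *We have $\|G\|\le8\sqrt m$ with probability at least $0.99$.* For a unit vector $u$, $\mu_0\{\|Gu\|_2>4\sqrt m\}\le2^{m/2}e^{-4m}$. Apply Lemma 2(ii) to each point of a $\frac12$-net of the sphere with at most $5^m$ points. The failure probability is at most $3\cdot5^m2^{m/4}e^{-2m}$, which tends to zero uniformly in $\alpha$.

2. *We have $\|G\xi(\hat x)\|_2\ge\beta|\xi_1(\hat x)|$ with probability at least $0.97$.* Fix the seed. The opposite event is determined by $2T+1\le m/2$ products. It implies that the first column of $G$ is within distance $\beta$ of the span of the others. Under $\mu_0$ this distance is the absolute value of a standard normal variable. So the $\mu_0$-probability is at most $\beta$, and Lemma 2(ii) applies.

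3. *We have $\sigma_{\min}(G)\le\nu$ with probability at least $0.99$.* By Lemma 2(i), this holds once $\alpha$ is close enough to $1$.

4. *With probability at least $0.9$, the right singular direction for $\sigma_{\min}(G)$ contains a vector $g$ with*
$$|g_1|\ge0.1,\qquad\|g\|_2\le2\sqrt m,\qquad\|g\|_\infty\le2\sqrt{\ln m}.$$
Indeed, $\mu_\alpha$ is invariant under right rotations, so this direction is distributed as that of a standard Gaussian vector.

*The method fails on these events.* Consider
$$\eta^*=\Big(\frac a2,\ \frac{\zeta g_2}{2g_1},\dots,\frac{\zeta g_m}{2g_1}\Big).$$
In case (a), $\|\eta^*\|_2^2\le1/2$. In case (b), $\|\eta^*\|_\infty\le a$. So $\eta^*=\eta(x^*)$ for some $x^*\in X$.

The vector $\xi(x^*)$ is parallel to $g$ and has norm at most $1$, whence $\|G\xi(x^*)\|_2\le\nu$. Since $K\succeq I$, the point $x^*$ is feasible, and $\mathrm{Opt}\ge1/2$.

If $\hat x$ is feasible, then (6) gives $\|G\xi(\hat x)\|_2\le\beta\zeta/4$. Event 2 then gives $c^T\hat x\le1/4$. As $\delta V/\nu<1/4$, the point $\hat x$ is not a $\delta$-solution.

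The method therefore fails with probability at least $0.85$. By assumption it succeeds with probability at least $0.99\cdot2/3$, a contradiction. □

*Remark 1* In [9] the method is also given an upper bound $\rho$ on $\mathrm{Tr}A[x]$ over the feasible set. In the instances above $\mathrm{Tr}A[x]\equiv\nu\,\mathrm{Tr}K$, the least value compatible with A.2. The lower bound therefore remains valid when $\rho$ is supplied.

### 3.2 A method that adapts to the subspace

Write $K^{-1/2}A[x]K^{-1/2}=B_0+\mathcal Bx$, and define
$$\mathcal Y=\{Y\succeq0:\mathrm{Tr}\,Y\le1\},\qquad Z=X\times\mathcal Y,$$
$$\phi(x,Y)=\frac\nu Vc^Tx+\langle B_0+\mathcal Bx,Y\rangle,\qquad F(x)=\min_{Y\in\mathcal Y}\phi(x,Y).$$
The next lemma is the exact penalty argument of [9, Lemma 2].

**Lemma 3** *If $x\in X$ and $F(x)\ge\max_XF-\delta$, then a $\delta$-solution can be computed from $x$ and $\mathcal Bx$.*

*Proof* Let $\gamma=\nu^{-1}\max[0,-\lambda_{\min}(B_0+\mathcal Bx)]$, so that $F(x)=\nu(c^Tx/V-\gamma)$. Since $\max_XF\ge\nu\,\mathrm{Opt}/V$, we have $c^Tx\ge\mathrm{Opt}+\gamma V-\delta V/\nu$. The point $(x+\gamma\bar x)/(1+\gamma)$ is feasible by A.2. By A.3 its value is at least $\mathrm{Opt}-\delta V/\nu$. □

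For $z=(x,Y)$ and $z'=(x',Y')$ in $Z$, put
$$h(Y,Y')=\|Y^{1/2}-Y'^{1/2}\|_F,\qquad d^2(z,z')=\|x-x'\|_2^2+h^2(Y,Y')/\ell,$$
$$\psi(Y)=\mathrm{Tr}(Y\ln Y-Y),\qquad \Omega(z)=\|x\|_2^2+\psi(Y)/\ell.$$
On $Z$ we have $-1\le\Omega\le1$. The function $h^2(\cdot,Y')$ is convex, because the matrix square root is operator concave.

**Lemma 4** *If $z$ minimizes $\Omega$ on a convex set $Z'\subset Z$, then $d^2(z,z')\le\Omega(z')-\Omega(z)$ for all $z'\in Z'$.*

*Proof* For positive numbers, $p\ln(p/q)-p+q\ge(\sqrt p-\sqrt q)^2$. Apply this to all pairs of eigenvalues of two matrices $Y_1,Y_2\succ0$, and sum with weights equal to the squared inner products of the eigenvectors. The result is
$$\psi(Y_1)-\psi(Y_2)-\langle\ln Y_2,Y_1-Y_2\rangle\ge h^2(Y_1,Y_2).$$
Let $z_s=(1-s)z+sz'$, $0<s<1$. Take for $Y_2$ the matrix component of $z_s$, and for $Y_1$ those of $z$ and $z'$ in turn. Averaging, we obtain
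$$(1-s)\Omega(z)+s\Omega(z')-\Omega(z_s)\ge s\,d^2(z_s,z').$$
By continuity this also holds for singular matrices. Now use $\Omega(z_s)\ge\Omega(z)$, divide by $s$, and let $s\to0$. □

Our method uses nested sets and their prox-centers, as level methods do [2]. As in [7], a step either moves far or uncovers a new part of the unknown map, and the movement is analysed on dyadic time scales.

To *probe* $(x,Y)$ means to compute $\mathcal Bx$, $\mathcal B^*Y$ and $\mathcal B\mathcal B^*Y$. This takes two calls. A *run with parameter $M$* starts with $Z_1=Z$ and performs the following for $t=1,\dots,2M$.

1. Let $z_t=(x_t,Y_t)$ minimize $\Omega$ on $Z_t$, and probe $z_t$.
2. Let $U_t$ be the span of the vectors $x$ and $\mathcal B^*Y$ over all points probed so far, and let $\Pi_t$ be the orthogonal projector onto $U_t$. Let $\phi_t$ be $\phi$ with $\mathcal B$ replaced by the known map $\mathcal B\Pi_t$.
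3. Find a saddle point $(\hat x_t,\hat Y_t)$ of $\phi_t$ (maximum in $x$, minimum in $Y$) on
$$\mathcal R_t=\{x\in X:\|x-x_t\|_2\le r_1\}\times\{Y\in\mathcal Y:h(Y,Y_t)\le r_2\},$$
where $r_1=\sqrt{2/M}$ and $r_2=\sqrt{2\ell/M}$. Probe it.
4. Set $Z_{t+1}=\{(x,Y)\in Z_t:\ \phi(x,\hat Y_t)-\phi(\hat x_t,Y)\ge\delta\}$. Stop if this set is empty.

The inequalities in item 4 are affine and known. If the run stops, the minimax theorem yields a convex combination $(\tilde x,\tilde Y)$ of the points $(\hat x_t,\hat Y_t)$ with
$$\max_{x\in X}\phi(x,\tilde Y)-\min_{Y\in\mathcal Y}\phi(\tilde x,Y)<\delta.$$
Lemma 3 then gives a $\delta$-solution without further calls.

The method performs runs with $M=1,2,4,\dots$ until one of them stops. It does not use $\mathbf E$.

For $W\in\mathcal Y$, let $\mathcal B_W$ be the map $x\mapsto W^{1/2}(\mathcal Bx)$ from $(\mathbf R^N,\|\cdot\|_2)$ to $(\mathbf R^{n\times n},\|\cdot\|_F)$. Let $\sigma_1(\mathcal B_W)\ge\sigma_2(\mathcal B_W)\ge\cdots$ be its singular values, continued by zeros. Note that

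$$\|\mathcal B_Wx\|_F\le\|\mathcal Bx\|\le\|x\|_2.\tag{8}$$

**Proposition 2** *The method returns a $\delta$-solution after at most $O(1)(1+\mathrm{rank}\,\mathcal A)$ calls. If $\sigma_k(\mathcal B_W)\le\sigma$ for all $W\in\mathcal Y$, where $0<\sigma\le1$, then the number of calls is also at most*
$$O(1)\Big[k\ln\frac e\sigma+\frac{\ell^2\sigma}\delta\Big].$$

*Proof* Suppose that the run with parameter $M$ does not stop, and let $z_{2M+1}$ minimize $\Omega$ on $Z_{2M+1}$. We bound $M$. Since the sets $Z_t$ are nested, Lemma 4 gives

$$d^2(z_s,z_t)\le\Omega(z_t)-\Omega(z_s),\qquad s<t.\tag{9}$$

*Many steps uncover a new direction.* If $z_{t+1}\notin\mathcal R_t$, then $d^2(z_t,z_{t+1})>2/M$. By (9), this happens fewer than $M$ times. Fix a set $\mathcal T$ of $M$ steps with $z_{t+1}\in\mathcal R_t$. For $t\in\mathcal T$,
$$\phi(x_{t+1},\hat Y_t)-\phi(\hat x_t,Y_{t+1})\ge\delta,\qquad \phi_t(x_{t+1},\hat Y_t)-\phi_t(\hat x_t,Y_{t+1})\le0.$$
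Because $x_t$ and $\mathcal B^*Y_t$ lie in $U_t$,
$$(\phi-\phi_t)(x,Y)=(x-x_t)^T(I-\Pi_t)\mathcal B^*(Y-Y_t).$$
Hence for one choice of $Y_t'\in\{\hat Y_t,Y_{t+1}\}$, the vector $g_t=\mathcal B^*(Y_t'-Y_t)$ is at distance at least $\delta/(2r_1)$ from $U_t$.

Moreover, $g_s\in U_t$ for $s<t$. So the parallelotope spanned by the vectors $g_t$, $t\in\mathcal T$, has $M$-dimensional volume at least $(\delta/(2r_1))^M$.

*One matrix dominates the trajectory.* We use Rademacher–Menshov chaining. Put
$$S_0=0,\qquad S_t=Y_t^{1/2},\qquad \tau=\lfloor\log_2(2M)\rfloor+1.$$
For $1\le s\le2M$, let $s^-$ be $s$ with its lowest nonzero binary digit erased, and let $\Delta_s=S_s-S_{s^-}$. Each $S_t$ with $t\le 2M$ is a sum of at most $\tau$ distinct matrices $\Delta_s$. Therefore $Y_t\preceq\tau\sum_s\Delta_s^2$.

For each position of the lowest digit, the intervals $(s^-,s]$ are disjoint, and only one of them starts at $0$. By (9), their total contribution to $\sum_s\|\Delta_s\|_F^2$ is at most $1+2\ell$.

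For $t\in\mathcal T$, let $H_t=Y_t'^{1/2}-S_t$, so that $\|H_t\|_F\le r_2$. Define
$$W=\frac1{4\tau^2\ell}\Big[\tau\sum_{s=1}^{2M}\Delta_s^2+\sum_{t\in\mathcal T}H_t^2\Big].$$
The bracket has trace at most $\tau^2(1+2\ell)+2\ell\le4\tau^2\ell$, so $W\in\mathcal Y$. For $t\in\mathcal T$, both $S_t^2$ and $H_t^2$ are $\preceq4\tau^2\ell\,W$.

*Comparison of volumes.* We finish with a determinant argument of the kind used for greedy bases [5]. Since $Y_t'-Y_t=S_tH_t+H_tS_t+H_t^2$, for every $x$ we have
$$|g_t^Tx|=\big|\mathrm{Tr}\big(H_t(2S_t+H_t)\,\mathcal Bx\big)\big|\le6r_2\tau\sqrt\ell\;\|\mathcal B_Wx\|_F.$$
Thus $g_t=\mathcal B_W^*C_t$ for some $C_t$ with $\|C_t\|_F\le6r_2\tau\sqrt\ell$. The volume of the parallelotope is therefore at most $(6r_2\tau\sqrt\ell)^M\prod_{j\le M}\sigma_j(\mathcal B_W)$. Comparing the two estimates gives

$$\delta\le\frac{24\,\tau\ell}M\Big(\prod_{j=1}^M\sigma_j(\mathcal B_W)\Big)^{1/M}.\tag{10}$$

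In particular, $M\le\mathrm{rank}\,\mathcal A\le n^2$, and so $\tau\le3\ell$.

Now assume the bound on $\sigma_k$. If $M\ge k\ln(e/\sigma)$, then by (8) the geometric mean in (10) is at most $\sigma^{1-k/M}\le e\sigma$. In that case $M\le200\,\ell^2\sigma/\delta$.

A run makes at most $8M$ calls. Summing over $M=1,2,4,\dots$ gives both assertions. □

## 4 Using the bounds

### 4.1 Arbitrary subspaces

The two propositions match because large singular values of $\mathcal B_W$ produce a Euclidean section.

**Theorem 1** *For every subspace $\mathbf E\subset\mathbf S^n$ and every $K\succeq I$, in case (a),*
$$c_1\Gamma(\delta)-1\ \le\ \mathrm{Compl}(\delta)\ \le\ O(1)\,(1+\Gamma(\delta))\,\Lambda^2.$$
*In case (b) the same holds with $c_1/\sqrt\ell$ in place of $c_1$. The upper bound is attained by the deterministic method of Sect. 3.2.*

*Proof* The lower bound is trivial if $\Gamma(\delta)=0$. Otherwise it is Proposition 1 with $k=\Gamma(\delta)$.

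For the upper bound let $k=\Gamma(\delta)+1$. If $k>\min\{N,\dim\mathbf E\}$, then $\mathrm{rank}\,\mathcal A<k$, and Proposition 2 applies directly.

Otherwise $b_k<\delta k$. Restrict $\mathcal A$ to the span of the first $k$ right singular vectors of $\mathcal B_W$. By (8), the restriction satisfies (3) with $b=\sigma_k(\mathcal B_W)$. Thus $\sigma_k(\mathcal B_W)\le b_k$ for all $W\in\mathcal Y$. Apply Proposition 2 with $\sigma=b_k$, noting that $\ln(e/b_k)\le\Lambda$ by (4). □

For $K=I$, the number $1/b_k$ is the least Banach–Mazur distance from a $k$-dimensional subspace of $(\mathbf E,\|\cdot\|)$ to Euclidean space. By John's theorem [1], this distance is at most $\sqrt k$. So no linear structure permits an exponent below $2/3$.

**Corollary 1** *Let $K=I$. For every subspace $\mathbf E$, in case (a),*
$$\mathrm{Compl}(\delta)\ge c_1\min\{N,\ \dim\mathbf E,\ \lfloor\delta^{-2/3}\rfloor\}-1.$$

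### 4.2 Arbitrary sparsity patterns

In this subsection $\mathbf E=\mathbf S^P$ and $K=\mathrm{Diag}(\kappa_1,\dots,\kappa_n)$ with all $\kappa_i\ge1$. Let $L=\lfloor\log_2\|K\|\rfloor+1$.

**Lemma 5** (i) *If $P\cap(I\times J)$ is nonempty and $k=\lceil|P\cap(I\times J)|/2\rceil$, then $b_k\ge(2w(I,J))^{-1/2}$.*

(ii) *Let $w>0$ and an integer $D\ge1$ satisfy*

$$w(I,J)\le w\ \Longrightarrow\ |P\cap(I\times J)|\le D\qquad\text{for all }I,J.\tag{11}$$

*Then $\sigma_{2LD+1}(\mathcal B_W)\le9/\sqrt w$ for every instance and every $W\in\mathcal Y$.*

*Proof* (i) The symmetric matrices supported on $P\cap(I\times J)$ and its transpose form a space of dimension at least $k$. For $A$ in this space and $B=K^{-1/2}AK^{-1/2}$,
$$\|A\|^2\le\|A\|_F^2\le2\sum_{i\in I}\sum_{j\in J}\kappa_i\kappa_jB_{ij}^2\le2w(I,J)\|B\|^2.$$
Take for $\Phi$ a Frobenius isometry into this space.

(ii) For $0\le s<L$, let $I_s=\{i:2^s\le\kappa_i<2^{s+1}\}$ and $w_s=w/2^{s+1}$. Let $d_i^s$ be the number of cells of $P$ in row $i$ with column in $I_s$. Call a cell $(i,j)\in P\cap(I_r\times I_s)$

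- *weak* if $2^{r+s+2}>w$;
- *heavy* if it is not weak and $d_i^s/\kappa_i>2D/w_s$;
- *light* otherwise.

Splitting the entries of $\mathcal Bx$ accordingly, we write $\mathcal B_W=T_1+T_2+T_3$.

*Weak cells.* For a fixed value of $r+s$, the blocks $I_r\times I_s$ occupy disjoint rows and disjoint columns. Each such block of $\mathcal Bx$ has norm at most $2^{-(r+s)/2}\|x\|_2$. Summing a geometric series over the values of $r+s$ gives
$$\sigma_1(T_1)\le\frac{2}{(1-2^{-1/2})\sqrt w}\le\frac7{\sqrt w}.$$

*Heavy cells.* Fix $s$, and consider the rows that have a heavy cell with column in $I_s$. Each of them has weight $\kappa_i\le w_s$. If their total weight exceeded $w_s$, some subset $I$ of them would have weight between $w_s/2$ and $w_s$. Then $w(I,I_s)\le w$ and $\sum_{i\in I}d_i^s>D$, contrary to (11).

So their total weight is at most $w_s$, and by (11) there are at most $D$ heavy cells with column in $I_s$. Hence $\mathrm{rank}\,T_2\le LD$.

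*Light cells.* For $y\in\mathbf R^n$ and a fixed $j$, consider the linear functional
$$x\mapsto\sum_{i:\,(i,j)\text{ light}}y_i(\mathcal Bx)_{ij}.$$
By A.1, its squared norm is at most $\sum_{i:\,(i,j)\text{ light}}y_i^2/(\kappa_i\kappa_j)$. Sum over $j$ and over the rows $y$ of $W^{1/2}$. This yields
$$\sum_t\sigma_t^2(T_3)\le\sum_{(i,j)\text{ light}}\frac{W_{ii}}{\kappa_i\kappa_j}\le\sum_{s=0}^{L-1}2^{-s}\frac{2D}{w_s}=\frac{4LD}w.$$
Thus $\sigma_{LD+1}(T_3)\le2/\sqrt w$.

Finally, Weyl's inequality gives
$$\sigma_{2LD+1}(\mathcal B_W)\le\sigma_1(T_1)+\sigma_{LD+1}(T_2)+\sigma_{LD+1}(T_3)\le9/\sqrt w.\qquad\square$$

**Theorem 2** *Let $\mathbf E=\mathbf S^P$ for an arbitrary pattern $P$, and let $K\succeq I$ be diagonal. With $\Psi$ given by (5), in case (a),*
$$c_2\min\{N,\Psi(\delta)\}-1\ \le\ \mathrm{Compl}(\delta)\ \le\ O(1)\,\big(1+\min\{N,\Psi(\delta)\}\big)\,\Lambda^2.$$
*In case (b) the same holds with $c_2/\sqrt\ell$ in place of $c_2$. The upper bound is attained by the deterministic method of Sect. 3.2.*

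*Proof* The lower bound follows from Lemma 5(i) and Proposition 1.

By Proposition 2, $O(1)N$ calls always suffice. Let $D=\lfloor\Psi(\delta)\rfloor+1$ and $w=(\delta D)^{-2}$. If $w(I,J)\le w$, then the second entry of the minimum in (5) exceeds $\Psi(\delta)$, so the first entry is at most $\Psi(\delta)$. Hence (11) holds.

If $w\ge n\|K\|^2$, then (11) applied to the full index sets gives $\mathrm{rank}\,\mathcal A\le|P|\le D$, and Proposition 2 finishes the proof.

Otherwise apply Lemma 5(ii) and Proposition 2 with $k=2LD+1$ and $\sigma=\min\{1,9\delta D\}$. Both $L$ and $\ln(e/\sigma)$ are at most $O(1)\Lambda$, so the number of calls is at most $O(1)D\Lambda^2$. □

### 4.3 Well-structured patterns

We recall the setting of [9]. A simple sparsity structure is a nonnegative integer vector $v$ with $i+v_i\le n$. Its pattern consists of the cells with $i\le j\le i+v_i$ and their transposes.

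Each distinct value $i_k$ of $i+v_i$ defines a block $J_k=\{i:i\le i_k\le i+v_i\}$. Every cell $(i,j)$ lies in some $J_k\times J_k$: take $i_k=\min\{i+v_i,j+v_j\}$. Let $\omega=\max_k|J_k|$, and let $\mathcal K$ be the diagonal matrix whose $i$th entry is the number of blocks containing $i$.

For $K=\mathcal K$, Theorem 3 of [9] yields a $\delta$-solution in

$$O(1)\,\frac{\sqrt{\ln n}\,\big(1+\rho\sqrt{\ln n}\big)}\delta\tag{12}$$

steps, with $\rho$ as in Remark 1.

**Corollary 2** *For the pattern of any simple sparsity structure and $K=\mathcal K$, in cases (a) and (b),*
$$\mathrm{Compl}(\delta)\le O(1)\min\big\{N,\ |P|,\ \delta^{-1},\ \omega^{1/3}\delta^{-2/3}\big\}\ln^2(en).$$

*Proof* Row $i$ has at most $\omega\kappa_i$ cells. So $f=|P\cap(I\times J)|$ satisfies $f\le\omega\,w(I,J)$. For $f>0$, the minimum in (5) is therefore at most
$$\min\Big\{f,\ \delta^{-1}\sqrt{\omega/f}\Big\}\le\omega^{1/3}\delta^{-2/3}.$$
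It is also at most $|P|$ and at most $\delta^{-1}$. Since $\|\mathcal K\|\le n$, Theorem 2 applies. □

For the examples we use an elementary estimate. For positive integers $d$ and $r_0$, let $\theta=\min\{\delta^{-1},d^{1/3}\delta^{-2/3},dr_0\}$. Then

$$\frac\theta2\le\max_{1\le r\le r_0}\min\Big[dr,\frac1{\delta\sqrt r}\Big]\le\theta.\tag{13}$$

The upper estimate follows as in Corollary 2. For the lower one, take the integer in $[1,r_0]$ closest to $\lfloor(d\delta)^{-2/3}\rfloor$.

**Example: staircase structure.** Let $n=p(q+1)$ with $q\ge2$, and divide the indices into consecutive groups $0,\dots,q$ of size $p$. The staircase pattern of [9] is block tridiagonal, with group $0$ joined in addition to all the others. Here $\omega=3p$ and $|P|=p^2(5q-1)$. Outside group $0$ we have $\mathcal K_{ii}\le2$.

Let $J$ consist of all indices outside group $0$, and let $I$ be any $r$ of them. Then $|P\cap(I\times J)|\ge pr$ and $w(I,J)\le4r$. By (13) and Theorem 2, in case (a),
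$$\mathrm{Compl}(\delta)\ge c_3\min\big\{N,\ |P|,\ \delta^{-1},\ \omega^{1/3}\delta^{-2/3}\big\}-1.$$
In case (b), $c_3$ is divided by $\sqrt\ell$. So Corollary 2 is sharp, up to logarithmic factors, on every such staircase.

In particular, suppose that $\delta\le1/\omega$ and that $N$ and $|P|$ are at least $\omega^{1/3}\delta^{-2/3}$. Then the optimal number of calls is $\omega^{1/3}\delta^{-2/3}$, up to logarithms. Even without its $\rho$-term, the bound (12) exceeds this by a factor of about $(\omega\delta)^{-1/3}$.

Table 1 lists this example together with four cases of $K=I$, which follow from (2) and (13).

**Table 1** The value of $\Psi(\delta)$, up to absolute constant factors

| Pattern | $K$ | $\Psi(\delta)$ |
|---|---|---|
| Band of half-width $p$, $1\le p<n$ | $I$ | $\min\{\delta^{-1},\ p^{1/3}\delta^{-2/3},\ pn\}$ |
| Diagonal plus one full row and column | $I$ | $\min\{\delta^{-1},\ n\}$ |
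| Dense | $I$ | $\min\{\delta^{-1},\ n^{1/3}\delta^{-2/3},\ n^2\}$ |
| Staircase | $I$ | $\min\{\delta^{-1},\ n^{1/3}\delta^{-2/3},\ pn\}$ |
| Staircase | $\mathcal K$ | $\min\{\delta^{-1},\ p^{1/3}\delta^{-2/3},\ pn\}$ |

The last two lines differ because $A[\bar x]\succeq\nu\mathcal K$ provides extra slack in the full rows. Without that slack, a staircase is as hard as a dense pattern until the number of calls reaches the order of its number of cells.

## 5 Concluding remarks

The upper and lower bounds differ by a factor $O(\Lambda^2)$ for balls and $O(\Lambda^2\sqrt\ell)$ for boxes. We have not determined the exact logarithmic factors, and we have not treated the $\ell_1$-type sets in case (c) of [9, Theorem 3].

The lower bounds concern an unknown constraint map. They do not apply to the Lovász capacity and MAXCUT programs of [9], whose maps are given explicitly.

Finally, the method of Sect. 3.2 stores all previous answers and works with full $n\times n$ matrices. We do not know whether its number of calls can be achieved with steps as cheap as the blockwise eigenvalue decompositions of [9].
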